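\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ux}{{\underline x}}
\newcommand{\bx}{{\bar x}}
\newcommand{\bj}{{\bar\jmath}}
\newcommand{\bt}{{\bar\theta}}
\newcommand{\e}{\epsilon}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\pc}{\mathsf c}

\title{A sharp condition for uniqueness of stationary equilibria in two-state Aiyagari--Bewley--Huggett models with risk aversion above one}
\author{Claude}
\date{Autonomous unpublished manuscript}

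\begin{document}
\maketitle

\begin{abstract}
We consider the continuous-time Aiyagari and Huggett models with two Poisson income states, a borrowing limit, discount rate $\rho$ and constant relative risk aversion $\gamma>1$. Let $\lambda_1$ be the rate of exit from the low income state and let $r_0\le0$. We prove that stationary asset supply is nondecreasing in the interest rate on $[r_0,\rho)$, for all values of the other parameters, if and only if $\lambda_1\ge(\gamma^2-\gamma-1)\rho+(\gamma^2-1)|r_0|$. The same inequality characterizes when there is always at most one equilibrium in this range. In particular, the golden ratio, above which H\"ofer found that monotonicity can fail at positive rates, is the exact threshold for two income states. We also obtain uniqueness for every $\gamma>1$ under explicit bounds on the length of income spells or on the ratio of the incomes. In each case the whole wealth distribution is monotone in the increasing convex order.
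\end{abstract}

\section{Introduction}
This paper concerns the uniqueness of stationary equilibria in the Mean Field Game (MFG) formulation, due to Achdou, Han, Lasry, Lions and Moll \cite{AHLLM}, of the models of Huggett \cite{Huggett} and Aiyagari \cite{Aiyagari}. We adopt the setting of Camilli, Tang and Zhou \cite{CTZ}, who compute these equilibria with a semi-Lagrangian method. They assume a risk aversion $\gamma>1$, as is common in applications. The classical uniqueness theorems require $\gamma\le1$, so they do not tell us whether the equilibrium being approximated is the only one.

An agent with wealth $X_t$ faces an interest rate $r$ and chooses consumption $\pc_t$ to maximize
\begin{equation}\label{control}
\EE\int_0^\infty e^{-\rho t}u(\pc_t)\,dt,\qquad u(c)=\frac{c^{1-\gamma}}{1-\gamma},\qquad
\begin{cases}dX_t=(rX_t+y_{J_t}-\pc_t)\,dt,\\ X_t\ge\ux .\end{cases}
\end{equation}
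The incomes satisfy $y_1<y_2$, and the chain $J_t\in\{1,2\}$ jumps from $j$ to $\bj=3-j$ at rate $\lambda_j$. The value functions $v_j$ and the stationary distribution $m=(m_1,m_2)$ solve a state constraint Hamilton--Jacobi--Bellman (HJB) equation and a Fokker--Planck--Kolmogorov (FPK) equation:
\begin{equation}\label{MFG}
\left\{\begin{aligned}
&(i)&&\rho v_j=\sup_{c>0}\big\{u(c)+(rx+y_j-c)v_j'\big\}+\lambda_j(v_\bj-v_j),\\
&&&c_j=(v_j')^{-1/\gamma},\qquad s_j=rx+y_j-c_j,\\
&(ii)&&-(s_jm_j)'+\lambda_\bj m_\bj-\lambda_jm_j=0,\qquad \textstyle\sum_jm_j([\ux,\infty))=1 .
\end{aligned}\right.
\end{equation}
We write $m[r]$ for the distribution at rate $r$ and $\langle m,f\rangle=\sum_j\int f\,dm_j$. The asset supply is $K[r]=\langle m[r],x\rangle$. An equilibrium is a rate $r<\rho$ that satisfies one of the following conditions.

\textbf{Huggett Model:} The asset is a bond in net supply $B$, and
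\begin{equation}\label{Huggett}
(iii_H)\qquad K[r]=B .
\end{equation}

\textbf{Aiyagari Model:} The asset is the capital of a Cobb--Douglas firm with productivity $A$, capital share $\alpha$ and depreciation rate $\delta$. Then $r>-\delta$ and
\begin{equation}\label{Aiyagari}
(iii_A)\qquad K[r]=K_d(r):=N\Big(\frac{A\alpha}{r+\delta}\Big)^{\frac1{1-\alpha}},\qquad N=\frac{\lambda_2y_1+\lambda_1y_2}{\lambda_1+\lambda_2}.
\end{equation}

In both models uniqueness follows if $K$ is increasing. This holds for $\gamma\le1$ and $\ux=0$ by \cite[Proposition 5]{AHLLM}; see also \cite[Theorem 1.8]{Hofer} and, in discrete time, Light \cite{Light}. The authors of \cite{AHLLM} ask for more general conditions, and \cite{TW} surveys the problem. For $\gamma>1$ the income effect of a higher rate may outweigh the substitution effect, and recent results have been negative. Multiple equilibria in discrete time were computed in \cite{Acikgoz,WY} and established rigorously by Walsh \cite{Walsh}. The closest work to ours is that of H\"ofer \cite[Theorem 1.10]{Hofer}. For every $\gamma>1$ he constructs a two-state economy with rare disasters in which $K$ is not monotone, and the failure can be placed at positive rates if $\gamma>(1+\sqrt5)/2$.

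We prove positive results for $\gamma>1$, with borrowing allowed. Set $r_-=\max\{-r,0\}$ and consider the conditions
\begin{gather}
\lambda_1\ge(\gamma^2-\gamma-1)(\rho-r)+\gamma r_-,\tag{M1}\label{M1}\\
\frac{\rho-r}{\lambda_2}+\Big(\frac1\gamma+\frac{\lambda_1}{\lambda_1+\rho-r}\Big)^{-1}\le\Big(\frac\gamma{\gamma-1}\Big)^\gamma-1,\tag{M2}\label{M2}\\
\frac{r\ux+y_2}{r\ux+y_1}\le\frac\gamma{\gamma-1}.\tag{M3}\label{M3}
\end{gather}
Our main result is Theorem \ref{main}. Under the standing assumptions \eqref{standing}, if any one of these conditions holds at $r$, then $\langle m[r'],f\rangle\ge\langle m[r],f\rangle$ for all $r'\in(r,\rho)$ and all convex nondecreasing $f$. Moreover $K[r']>K[r]$ whenever $K[r]>\ux$. Uniqueness statements for both models follow in Theorem \ref{unique}.

Condition \eqref{M1} does not involve $y_1,y_2,\lambda_2$ or $\ux$. Among such conditions it is optimal on every interval $[r_0,\rho)$ with $r_0\le0$ (Theorem \ref{sharp}). At nonnegative rates it holds automatically if $\gamma\le(1+\sqrt5)/2$, so H\"ofer's constant cannot be lowered with two income states. For $\gamma=2$ it holds at all nonnegative rates as soon as $\lambda_1\ge\rho$. Condition \eqref{M2} holds for \emph{every} $\gamma>1$ if
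\begin{equation}\label{short}
(\rho-r)\Big(\frac1{\lambda_1}+\frac1{\lambda_2}\Big)\le e-2 .
\end{equation}
It also shows that the stationary economies computed in \cite{CTZ} have exactly one equilibrium for any $\rho\le0.2$. To our knowledge, these are the first conditions on the parameters that give monotonicity of a nontrivial supply curve in \eqref{MFG} for $\gamma>1$. The proof is specific to two income states. We do not claim that \eqref{M2} and \eqref{M3} are optimal, and we do not determine the optimal condition for $r_0>0$.

For $\gamma\le1$ one shows that every agent saves more when $r$ rises. We replace this with two steps. First, a single crossing property of the optimal process bounds the income effect. Without borrowing, it shows that low income agents in the interior of the support save more, for every $\gamma>1$. It also gives a differential inequality for the response of high income agents. Second, we integrate this inequality against the invariant measure and show that their response is nonnegative on average over every upper tail of the distribution. Two ingredients are known in discrete time: the concavity of consumption, due to Carroll and Kimball \cite{CK}, and its use to propagate the increasing convex order, due to Huggett \cite{Huggett04}. The necessity of \eqref{M1} rests on rare disaster economies, as in \cite{Hofer}.

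Section 2 collects properties of the policies and of the invariant measure. Section 3 estimates their response to the interest rate. Section 4 proves the monotonicity theorem. Section 5 treats uniqueness, sharpness and examples.

\section{Optimal policies and invariant measure: theoretical aspects}
The following assumptions are in force in the whole paper:
\begin{equation}\label{standing}
\begin{aligned}
&(i)&&\text{Preferences and interest rate:}&&\rho>0,\quad\gamma>1,\quad r<\rho.\\
&(ii)&&\text{Income:}&&0<y_1<y_2,\quad\lambda_1,\lambda_2>0.\\
&(iii)&&\text{Borrowing limit:}&&\ux\le0,\quad\rho\ux+y_1>0.\\
&(iv)&&\text{Asset market:}&&B>\ux,\quad A>0,\quad0<\alpha<1,\quad\delta\ge0.
\end{aligned}
\end{equation}
We use the notation
\[
\kappa=\rho-r,\qquad\eta=\frac1\gamma,\qquad\beta=1-\eta,\qquad\bt=1+\frac\kappa{\lambda_2},\qquad\theta_*=\beta^{-\gamma}.
\]

\begin{remark}\label{shift}
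For fixed $r$, the translation $x\mapsto x-\ux$ gives a problem with borrowing limit $0$ and incomes $y_j+r\ux>0$. Unless stated otherwise, we take $\ux=0$ until Theorem \ref{main}.
\end{remark}

We rely on the following result.

\begin{proposition}[{\cite[Theorems 1.6, 1.7 and 1.8(i),(iii)]{Hofer}}]\label{known}
The value function of \eqref{control} is the unique bounded continuous constrained viscosity solution of \eqref{MFG}$(i)$. It is $C^1$ on $[0,\infty)$, solves the equation pointwise and satisfies $v_j'(0)\ge y_j^{-\gamma}$. The feedback $c_j$ is optimal. The optimal process has a unique invariant law $m[r]$, and $K[r]\to\infty$ as $r\uparrow\rho$. For any $\ux$ as in \eqref{standing}, $m[r]$ is weakly continuous and $K[r]$ is continuous in $r<\rho$.
\end{proposition}

It is elementary that $v_j$ is concave, negative and tends to $0$ at infinity. Hence $p_j:=v_j'$ is positive and nonincreasing, and $c_j$ is continuous and nondecreasing. Since $s_j(0)\ge0$, the closed loop equation $\dot X_t=s_{J_t}(X_t)$ has a unique forward solution in $[0,\infty)$.

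We next characterize $c_j$ by an Euler inequality. This is a continuous-time analogue of the monotonicity of Coleman's operator \cite{Coleman}.

\begin{definition}
An Euler plan from $(x,j)$ is a positive, adapted, right-continuous consumption process $\pc$ that keeps wealth nonnegative and for which $e^{-\kappa t}\pc_t^{-\gamma}$ is a supermartingale.
\end{definition}

\begin{lemma}\label{maximal}
The optimal plan is an Euler plan. Every Euler plan from $(x,j)$ satisfies $\pc_0\le c_j(x)$.
\end{lemma}
\begin{proof}
Let $(X,\pc^*)$ be optimal. The process $M_t=e^{-\kappa t}p_{J_t}(X_t)$ is bounded and tends to $0$. Set
\[
Z^h_t=e^{-\rho t}v_{J_t}(X_t+he^{rt})+\int_0^te^{-\rho s}u(\pc^*_s)\,ds .
\]
By the HJB equation and Dynkin's formula, $Z^0$ is a martingale and $Z^h$ is a supermartingale for $h>0$. Since $(Z^h-Z^0)/h\to M$ boundedly, $M$ is a supermartingale. If $x>1/n$ and $-1/n<h<0$, then $Z^h$ stopped at $T_n=\inf\{t:e^{-rt}X_t\le1/n\}$ is also a supermartingale. Letting $h\uparrow0$, we find that $M$ stopped at $T_n$ is a martingale.

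An Euler plan from $x$ is also one from any larger wealth, so by continuity we may assume $x>0$. Suppose that $\pc_0>\pc_0^*$ and let $\tau=\inf\{t:\pc_t\le\pc^*_t\}>0$. Since $\pc$ keeps wealth nonnegative,
\[
e^{-rt}X_t\ge\int_0^te^{-rs}(\pc_s-\pc^*_s)\,ds>0\qquad\text{for finite }t\in(0,\tau].
\]
Hence $M$ stopped at $\tau$ is a bounded martingale. Right-continuity and optional stopping give
\[
(\pc_0^*)^{-\gamma}=\EE[M_\tau;\tau<\infty]\le\EE[e^{-\kappa\tau}\pc_\tau^{-\gamma};\tau<\infty]\le\pc_0^{-\gamma},
\]
which is a contradiction.
\end{proof}

A superscript $\e$ refers to the rate $r+\e$, with $0<\e\le\kappa/2$. We fix $R=2\gamma y_2/\kappa$.

\begin{proposition}\label{policy}
The policies have the following properties.
\begin{itemize}
\item[(i)] $c_j$ is concave and $c_j\ge y_1$.
\item[(ii)] $s_j(x+z)-s_j(x)\le-\eta\kappa z$ for $x,z\ge0$.
\item[(iii)] If both incomes are raised by the same amount, $s_j(x)$ does not increase.
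\item[(iv)] $[0,R]$ is invariant at the rates $r$ and $r+\e$, and $c_j^\e\le(1+\e R/y_1)c_j$ on $[0,R]$.
\end{itemize}
\end{proposition}
\begin{proof}
The function $(a,b)\mapsto(a^{-\eta}+b^{-\eta})^{-\gamma}$ is concave, increasing and homogeneous of degree one. By Jensen's inequality, positive linear combinations of plans therefore preserve the supermartingale property. Constant plans have this property too.

For (i), apply Lemma \ref{maximal} to a convex combination of two optimal plans, and to the constant plan $y_1$. For (iii), add the increase in income to the optimal plan. If $r+\eta\kappa\le0$, (ii) follows from the monotonicity of $c_j$. Otherwise add to the optimal plan from $x$ the plan $(r+\eta\kappa)ze^{-\eta\kappa t}$. It is financed by the additional wealth $z$, and its marginal utility times $e^{-\kappa t}$ is constant.

The invariance in (iv) follows from (i) and (ii). Let $\vartheta=(1+\e R/y_1)^{-1}$ and let $(X^\e,\pc^\e)$ be optimal at rate $r+\e$ from $x\le R$. Since $\vartheta(y_j+\e R)\le y_j$, the plan $\vartheta\pc^\e$ used at rate $r$ leaves wealth at least $\vartheta X^\e$. It is thus an Euler plan at rate $r$.
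\end{proof}

Consequently $s_1$ and $s_2$ are convex and strictly decreasing, $s_1(0)=0$, and $s_2$ has a unique zero
\begin{equation}\label{xbar}
\bx\in[0,\gamma(y_2-y_1)/\kappa].
\end{equation}
The interval $[0,\bx]$ is invariant. We set
\[
I=(0,\bx),\qquad\theta=\frac{p_1}{p_2},\qquad\omega=\frac{c_1}{c_2}=\theta^{-\eta},\qquad w=\frac x{c_1}.
\]

\begin{lemma}\label{euler}
Let $\bx>0$. The policies are smooth in $I$, where
\begin{equation}\label{Euler}
\gamma s_2\frac{c_2'}{c_2}=\lambda_2(\theta-\bt),\qquad\gamma|s_1|\frac{c_1'}{c_1}=\kappa+\lambda_1\Big(1-\frac1\theta\Big).
\end{equation}
On $[0,\bx]$ the functions $\omega$ and $w$ are nondecreasing, and $\theta\ge\theta(\bx)=\bt$. Moreover, in $I$,
\begin{equation}\label{mpc}
\gamma c_1'\ge\kappa+\lambda_1\Big(1-\frac1\theta\Big)-\gamma r_-,\qquad s_1^2\ge\frac{2\kappa^2y_1}{\gamma(\kappa+\gamma|r|)}\,x .
\end{equation}
\end{lemma}
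\begin{proof}
The derivative of the Hamiltonian with respect to $p$ equals $s_j$, which does not vanish in $I$. The implicit function theorem gives smoothness. Differentiating the HJB equation yields $s_jp_j'=(\kappa+\lambda_j)p_j-\lambda_jp_\bj$, which is \eqref{Euler}.

Both $s_2$ and $c_2'/c_2$ are nonnegative and nonincreasing in $I$, and $s_2(\bx)=0$. This gives the claims on $\theta$ and $\omega$. Concavity gives $xc_1'\le c_1$, so $w$ is nondecreasing. Together with $|s_1|\le c_1+r_-x$, it gives the first bound in \eqref{mpc}. For the second, $|s_1|'=c_1'-r\ge\eta\kappa$ implies $c_1'\le(1+\gamma|r|/\kappa)|s_1|'$. We insert this in $|s_1|c_1'\ge\eta\kappa y_1$ and integrate.
\end{proof}

We understand \eqref{MFG}$(ii)$ in the weak sense:
\[
\sum_j\int\big(s_j\varphi_j'+\lambda_j(\varphi_\bj-\varphi_j)\big)\,dm_j=0\qquad\text{for all }\varphi_1,\varphi_2\in C^1_c([0,\infty)).
\]
The following description of the solution is essentially that of \cite{AHLLM}.

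\begin{proposition}\label{measure}
The invariant law $m[r]$ is the only probability measure solving \eqref{MFG}$(ii)$. It is supported in $[0,\bx]$, and $m_j$ has mass $\lambda_\bj/(\lambda_1+\lambda_2)$. If $\bx>0$, then $m_1=\mu_1\delta_0+g_1dx$ and $m_2=g_2dx$, where
\[
g_j=\frac\Phi{|s_j|},\qquad\Phi(x)=\lambda_1m_1([0,x])-\lambda_2m_2([0,x]).
\]
The flux $\Phi$ is positive in $I$, vanishes on $[\bx,\infty)$ and satisfies
\begin{equation}\label{flux}
\Phi'=\Big(\frac{\lambda_1}{|s_1|}-\frac{\lambda_2}{s_2}\Big)\Phi\quad\text{in }I,\qquad\Phi(\bx-)=0 .
\end{equation}
\end{proposition}
\begin{proof}
The invariant law is a solution by Dynkin's formula. Let $m$ be any solution. Testing with $(\varphi,\varphi)$ gives $s_1m_1+s_2m_2=0$. Both drifts are negative beyond $\bx$, so $m$ is supported in $[0,\bx]$. Testing with $(0,\varphi)$ gives $(s_2m_2)'=\lambda_1m_1-\lambda_2m_2$ in $\mathcal D'(\R)$. Thus $s_2m_2=|s_1|m_1=\Phi\,dx$ and $\Phi=0$ on $[\bx,\infty)$. This determines the masses and settles the case $\bx=0$.

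If $\bx>0$, we obtain the formula for $m_j$ away from the zero of $s_j$, the differential equation, and $\Phi(\bx-)=\lambda_2m_2(\{\bx\})$. Since $\Phi/s_2$ is integrable and $s_2\le C(\bx-x)$ in $I$, this limit is zero. Finally $\lambda_1\mu_1=\Phi(0+)$. Hence $m$ is determined up to a positive factor, which is fixed by the total mass.
\end{proof}

\section{The response to the interest rate}
In this section $\bx>0$. None of \eqref{M1}--\eqref{M3} is assumed.

\subsection{The saving policies}
For continuous $f=(f_1,f_2)$, define
\[
(\cR f)_j(x)=\EE_{x,j}\int_0^\infty e^{-\rho t}f_{J_t}(X_t)\,dt .
\]
Trajectories with the same income path stay ordered. By Proposition \ref{policy}(ii), they approach each other at rate at least $\eta\kappa$. Therefore $W=\cR f$ is continuous, and it is nondecreasing on $[0,\bx]$ if $f$ is. Let $\xi_j(t,x)$ be the flow of $s_j$. Conditioning on the first jump gives
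\begin{equation}\label{jump}
W_j(x)=\int_0^\infty e^{-(\rho+\lambda_j)t}(f_j+\lambda_jW_\bj)(\xi_j(t,x))\,dt .
\end{equation}
It follows that $W_j$ is $C^1$ where $s_j\ne0$, with
\begin{equation}\label{resolvent}
s_jW_j'=(\rho+\lambda_j)W_j-\lambda_jW_\bj-f_j .
\end{equation}

\begin{lemma}\label{derivative}
Let $V=\cR(xp_1,xp_2)$. As $\e\downarrow0$, $s_j^\e\to s_j$ uniformly on $[0,R]$. The quotients $\sigma_j^\e=(s_j^\e-s_j)/\e$ are uniformly bounded below on $[0,R]$ and converge pointwise in $I$ to
\[
\sigma_j=x+\frac{c_jV_j'}{\gamma p_j}.
\]
\end{lemma}
\begin{proof}
The lower bound is Proposition \ref{policy}(iv). We use $c_j$ as a competitor in the equation for $v^\e$, and $c_j^\e$ in the equation for $v$. Dynkin's formula gives
\begin{equation}\label{sandwich}
\cR(xp^\e)\le\frac{v^\e-v}\e\le\cR^\e(xp).
\end{equation}
In particular $v^\e\to v$ locally uniformly. By concavity $p_j^\e(x)\to p_j(x)$ for $x>0$. At $x=0$ the Hamiltonian does not depend on $r$ and is strictly increasing on $[y_j^{-\gamma},\infty)$, so the HJB equation gives $p_j^\e(0)\to p_j(0)$. These functions are monotone and the limit is continuous. The convergence of $p^\e_j$, and of $s_j^\e$, is therefore uniform on $[0,R]$.

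Trajectories from the same point satisfy $|X^\e_t-X_t|\le(\gamma/\kappa)\max_j\|s_j^\e-s_j\|_{L^\infty(0,R)}$. Hence both sides of \eqref{sandwich} tend to $V$. Subtracting the two HJB equations gives
\[
(\rho+\lambda_j)(v_j^\e-v_j)-\lambda_j(v_\bj^\e-v_\bj)=\e xp_j^\e+(s_j+o(1))(p_j^\e-p_j).
\]
Comparing with \eqref{resolvent}, we obtain $(p_j^\e-p_j)/\e\to V_j'$ in $I$. The formula follows from $c_j=p_j^{-\eta}$.
\end{proof}

The next lemma is the single crossing property. It needs no monotonicity of $f$.

\begin{lemma}\label{crossing}
Let $x_0\in I$ and let $f$ be continuous, with $(x-x_0)f_j(x)\ge0$ on $[0,\bx]$ for $j=1,2$. Then $(\cR f)_j'(x_0)\ge0$ for $j=1,2$.
\end{lemma}
\begin{proof}
Write $W_j=(\cR f)_j(x_0)$. For the process started at $(x_0,j)$, let $\tau_j$ be the hitting time of $(x_0,\bj)$ and let $a_j=\EE e^{-\rho\tau_j}$. Since $\tau_j$ is at least the first jump time,
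\[
0\le a_j\le\bar a_j:=\frac{\lambda_j}{\rho+\lambda_j}<1 .
\]
Wealth can cross $x_0$ downwards only in state $1$, and upwards only in state $2$. The process from $(x_0,2)$ thus stays in $\{x\ge x_0\}$ until $\tau_2$. The process from $(x_0,1)$ stays in $\{x\le x_0\}$ until $\tau_1$. The strong Markov property gives
\[
W_2\ge a_2W_1,\qquad W_1\le a_1W_2 .
\]
These inequalities imply $W_1\le W_2$. Indeed, this follows from the second one if $W_2\ge0$. If $W_2<0$, then $W_1\le0$ and it follows from the first. Since $\bar a_j\in[a_j,1]$, we deduce $W_2\ge\bar a_2W_1$ and $W_1\le\bar a_1W_2$. Now use \eqref{resolvent}, with $f_j(x_0)=0$ and $s_1(x_0)<0<s_2(x_0)$.
\end{proof}

We can now bound the income effect.

\begin{theorem}\label{income}
In $I$ we have
\[
\sigma_1\ge x/\gamma,\qquad\sigma_2\ge wc_2\zeta,
\]
where $\zeta$ is smooth in $I$, bounded near $\bx$, and satisfies
\begin{gather}
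\zeta\ge\omega-\beta,\label{z1}\\
(c_2'+\lambda_2\theta)\zeta-s_2\zeta'\ge S:=\eta c_1'+\lambda_2\theta(\omega-\beta)-s_2\omega'.\label{z2}
\end{gather}
\end{theorem}
\begin{proof}
Define
\[
U=\cR(p_1c_1,p_2c_1),\qquad b_j=-\frac{U_j'}{\gamma p_j},\qquad\zeta=\omega-b_2 .
\]
By \eqref{resolvent}, $U$ is smooth in $I$ and $U_1$ is Lipschitz on $[\bx/2,\bx]$. The flow $\xi_2$ is a contraction of this interval, so $U_2$ is Lipschitz there by \eqref{jump}. Hence $\zeta$ is bounded near $\bx$.

Fix $x_0\in I$. We have $V-w(x_0)U=\cR f$ with $f_j=p_jc_1(w-w(x_0))$. Since $w$ is nondecreasing, Lemma \ref{crossing} gives $V_j'(x_0)\ge w(x_0)U_j'(x_0)$. Therefore
\begin{equation}\label{sb}
\sigma_j\ge x-wc_jb_j\qquad\text{in }I .
\end{equation}
For $j=2$ this is the stated bound. Next, $(1-\gamma)v=\cR(p_1c_1,p_2c_2)$, so
\[
U-(1-\gamma)v=\cR\big(0,\,-c_2^{1-\gamma}(1-\omega)\big).
\]
The argument of $\cR$ is nondecreasing on $[0,\bx]$ by Lemma \ref{euler}. Thus $U_j'\ge(1-\gamma)p_j$, that is, $b_j\le\beta$. This proves \eqref{z1} and, by \eqref{sb}, the bound on $\sigma_1$.

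Finally, differentiating \eqref{resolvent} for $U_2$ gives
\[
(\kappa+\lambda_2+c_2')U_2'=s_2U_2''+\lambda_2U_1'+(p_2c_1)' .
\]
We divide by $-\gamma p_2$ and use $s_2p_2'/p_2=\kappa+\lambda_2-\lambda_2\theta$ to get
\[
(c_2'+\lambda_2\theta)b_2-s_2b_2'=\lambda_2\theta b_1+\omega c_2'-\eta c_1' .
\]
Substituting $b_2=\omega-\zeta$ and using $b_1\le\beta$ gives \eqref{z2}.
\end{proof}

\subsection{The wealth distribution}
\begin{proposition}\label{response}
Let $f:[0,\infty)\to\R$ be convex and nondecreasing. There are bounded, continuous, nonnegative and nondecreasing functions $\psi_1,\psi_2$ on $I$ such that
\[
\liminf_{\e\downarrow0}\frac{\langle m^\e,f\rangle-\langle m,f\rangle}\e\ge\sum_j\int_I\psi_j\sigma_jg_j\,dx .
\]
If $f(x)=x$, then $\psi_j>0$ in $I$.
\end{proposition}
\begin{proof}
On $[0,R]$, where $f$ is Lipschitz, define
\[
\phi_j(x)=\int_0^\infty\big(\EE_{x,j}f(X_t)-\langle m,f\rangle\big)\,dt .
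\]
The integrand decays exponentially: two income chains can be coupled at rate $\lambda_1+\lambda_2$, after which the wealths contract. The contraction also shows that $\phi_j$ is Lipschitz.

Since $s_j$ is convex, a convex combination of two trajectories with the same income path is a supersolution of the closed loop equation. Hence $X_t$ is a convex nondecreasing function of $X_0$, and $\phi_j$ is convex and nondecreasing. If $f(x)=x$, it is strictly increasing. Put $\psi_j=\phi_j'$. As in \eqref{resolvent}, $\phi_j$ is $C^1$ where $s_j\ne0$, and
\begin{equation}\label{poisson}
f-\langle m,f\rangle=-s_j\psi_j-\lambda_j(\phi_\bj-\phi_j).
\end{equation}
At the rest point $(0,1)$ the same identity holds without the term $s_j\psi_j$.

For small $\e$ we have $s_2^\e(0)>0$, so $\bx^\e>0$. Proposition \ref{measure} and an integration by parts give
\[
\sum_j\int\lambda_j(\phi_\bj-\phi_j)\,dm_j^\e=\int_{[0,R]}(\phi_2-\phi_1)\,d\Phi^\e=-\sum_j\int_0^Rs_j^\e\psi_jg_j^\e\,dx,
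\]
where $\Phi^\e(0-)=0$. Integrating \eqref{poisson} against $m^\e$, we obtain
\begin{equation}\label{exact}
\frac{\langle m^\e,f\rangle-\langle m,f\rangle}\e=\sum_j\int_0^R\psi_j\sigma_j^\e g_j^\e\,dx .
\end{equation}
Weak continuity gives $\Phi^\e\to\Phi$ on $(0,R)$, so $g_j^\e\to g_j$ almost everywhere. This convergence holds in $L^1$. For $j=2$ the masses are equal and Scheff\'e's lemma applies. For $j=1$, \eqref{mpc} gives $g_1^\e\le Cx^{-1/2}$. Choose $C$ with $\sigma_j^\e+C\ge0$. The claim follows from \eqref{exact} and Fatou's lemma applied to $\psi_j(\sigma_j^\e+C)g_j^\e$.
\end{proof}

\section{The monotonicity analysis}
The term $j=1$ in Proposition \ref{response} is nonnegative. Since $\psi_2w$ is nondecreasing, the term $j=2$ is controlled by the tail integrals of $\zeta c_2g_2$. We continue to assume $\bx>0$.

\begin{definition}
We denote by $\cP$ the set of continuous functions $h$ on $I$, bounded near $\bx$, such that
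\[
\int_x^\bx h\,c_2g_2\,dz\ge0\qquad\text{for all }x\in I .
\]
\end{definition}

By \eqref{flux}, every $F\in C^1(I)$ satisfies
\begin{equation}\label{G}
(\Phi c_2F)'=(GF+s_2F')\,c_2g_2,\qquad G:=-\lambda_2+\lambda_1\frac{s_2}{|s_1|}+s_2\frac{c_2'}{c_2}.
\end{equation}

\begin{lemma}\label{cone}
Let $h$ be continuous in $I$ and bounded near $\bx$.
\begin{itemize}
\item[(i)] If $h\in\cP$ and $\chi\ge0$ is bounded, continuous and nondecreasing, then $\chi h\in\cP$.
\item[(ii)] If $h+GF+s_2F'\ge0$ for some nonnegative $F\in C^1(I)$ bounded near $\bx$, then $h\in\cP$.
\item[(iii)] If $S\in\cP$, then $\zeta\in\cP$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), write $\chi(z)=\chi(x)+\int_x^zd\chi$ and use Fubini's theorem. For (ii), \eqref{G} and $\Phi(\bx-)=0$ give $\int_x^\bx hc_2g_2\ge(\Phi c_2F)(x)\ge0$.

For (iii), let $Q=c_2'+\lambda_2\theta+G$. Each of $c_2'$, $\theta$, $s_2/|s_1|$ and $s_2c_2'/c_2$ is nonnegative and nonincreasing. Thus $Q$ is nonincreasing and $Q\ge\lambda_2(\theta-1)\ge\kappa$. By \eqref{z2} and \eqref{G},
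\[
Q\zeta c_2g_2-(\Phi c_2\zeta)'\ge Sc_2g_2 .
\]
Set $Y(x)=\int_x^\bx Q\zeta c_2g_2$. Integrating over $(x,\bx)$ gives $Y+\Phi c_2\zeta\ge0$, that is, $Y'\le QY/s_2$. If $Y$ were negative at some point, it would decrease from that point on, contrary to $Y(\bx-)=0$. Hence $Q\zeta\in\cP$. We conclude by (i) with $\chi=1/Q$.
\end{proof}

We need three elementary inequalities.

\begin{lemma}\label{elementary}\hfill
\begin{itemize}
\item[(i)] $\theta_*\ge\max\{e,(7+8\eta)/3\}$. If $\gamma\le2$, then also $\theta_*\ge3+1/(\gamma-1)$.
\item[(ii)] If $t\ge\theta_*-1$, then $t\ge1+\eta$ and, with $P(t)=2+(1+\eta)(1-1/t)$,
\[
\beta(t+1)^{\eta-1}P(t)+\eta/t\le1 .
\]
\item[(iii)] Let $0\le L<\gamma-1$, $\gamma(\gamma-1)\le1+L$ and $\ell=\big(\eta+\frac L{1+L}\big)^{-1}$. If $t\ge\theta_*-\ell$, then
\[
\Pi(t):=t^{-\eta}(t-\eta\ell)-\beta(1+\ell)-\eta^2L(1-1/t)\ge0 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
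(i) From $\log\theta_*\ge1+\eta/2+\eta^2/3$ we get $\theta_*\ge e(1+\eta/2+11\eta^2/24)$. Since $e>2.7$,
\[
\theta_*-\frac{7+8\eta}3\ge\frac{11}{30}-\frac{79}{60}\eta+\frac{99}{80}\eta^2,
\]
and this quadratic has negative discriminant. If $\gamma\le2$, put $z=1/(\gamma-1)\ge1$. Then $\theta_*=(1+z)^{1+1/z}$, and the claim is $h(z):=\log(1+z)-z\log\frac{3+z}{1+z}\ge0$. We have $h(1)=0$. The trapezoidal bound $\log\frac{3+z}{1+z}\le\frac1{1+z}+\frac1{3+z}$ gives $h'(z)\ge\frac{z-1}{(1+z)(3+z)}\ge0$.

(ii) By (i), $t\ge\frac43(1+2\eta)\ge1+\eta$. Concavity gives
\[
\beta(t+1)^\eta=\Big(\frac{t+1}{\theta_*}\Big)^\eta\le\beta+\eta\,\frac{t+1}{\theta_*}.
\]
The expression to be estimated is therefore at most
\[
\beta\,\frac{P(t)}{t+1}+\eta\Big(\frac{P(t)}{\theta_*}+\frac1t\Big).
\]
The first term is nonincreasing because $(t+1)P'(t)\le2\le P(t)$. The second is nonincreasing because $1+\eta\le\theta_*$. It suffices to take $t=\theta_*-1$, where the sum equals $P(t)/(t+1)+\eta/t$. This is at most $1$ if and only if $(t-1)^2-2\eta t\ge0$. The last expression increases for $t\ge1+\eta$ and equals $(1-4\eta)^2/9$ at $t=\frac43(1+2\eta)$.

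(iii) The assumptions imply $\gamma<2$, $L<1$ and $\gamma-1\le\eta+\eta L\le1/\ell$. Hence $\beta(1+\ell)\le1$ and, by (i), $t\ge3$. The number $k=\gamma L/(1+L)$ lies in $[L,\gamma-1]$, so
\[
\ell=\gamma-\frac{\gamma k}{1+k}\le\gamma-L .
\]
Also $\Pi'(t)\ge\beta t^{-\eta}-\eta^2Lt^{-2}>0$ for $t\ge1$, since $\eta L<\beta$. It remains to estimate
\[
\Pi(3)\ge2\cdot3^{-\eta}-\beta(1+\ell)+\eta L\big(3^{-\eta}-\tfrac23\eta\big).
\]
If $\eta\le5/8$, then $3^{-\eta}>1/2$ because $3^5<2^8$, and the right-hand side is nonnegative. Otherwise write $\eta=5/8+z$ with $0<z<3/8$. By convexity, $2\cdot3^{-\eta}\ge3^{-z}\ge1-1.1z$ and $\gamma\le1.6(1-z)$. Hence
\[
\beta(1+\ell)\le\gamma-\eta-\beta L\le1-2.6z-\beta L .
\]
Finally $\beta+\eta3^{-\eta}-\frac23\eta^2\ge1-\frac43\eta\ge-\frac43z$. Thus $\Pi(3)\ge\frac32z-\frac43Lz\ge0$.
\end{proof}

\begin{proposition}\label{tails}
If one of \eqref{M1}, \eqref{M2}, \eqref{M3} holds, then $\zeta\in\cP$.
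\end{proposition}
\begin{proof}
Under \eqref{M3} we have $\omega\ge\omega(0)\ge y_1/y_2\ge\beta$, so $\zeta\ge0$ by \eqref{z1}.

For the other two conditions, take $L\in[0,\lambda_1/\kappa]$ and set
\[
k=\frac{\gamma L}{1+L},\qquad\ell=\frac\gamma{1+k}=\Big(\eta+\frac L{1+L}\Big)^{-1},\qquad\theta_0=\bt+\ell .
\]
The second equation in \eqref{Euler} gives $\lambda_1/|s_1|\ge kc_1'/c_1=k(c_2'/c_2+\omega'/\omega)$. Together with the first, this yields
\begin{equation}\label{Glow}
G\ge\frac{\lambda_2}\ell(\theta-\theta_0)+ks_2\frac{\omega'}\omega .
\end{equation}

\emph{Step 1: $\theta_0\le\theta_*$.} In this case $\theta_0^{-\eta}\ge\beta$. By \eqref{z1} and the convexity of $\theta\mapsto\theta^{-\eta}$, we have $\zeta\ge-C(\theta-\theta_0)$ with $C=\eta\theta_0^{-\eta-1}$. Lemma \ref{cone}(ii), with the constant $F=\ell C/\lambda_2$, gives $\zeta\in\cP$. For $L=\lambda_1/\kappa$, the inequality $\theta_0\le\theta_*$ is exactly \eqref{M2}.

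Now assume \eqref{M1}, which can be written as
\begin{equation}\label{M1b}
\kappa+\lambda_1-\gamma r_-\ge\gamma(\gamma-1)\kappa .
\end{equation}
Take $L=\min\{\lambda_1/\kappa,\gamma-1\}$. By Step 1 we may assume $\theta_0>\theta_*$. By Lemma \ref{cone}(iii) it is enough to show $S\in\cP$. Let $F\ge0$ be a smooth function of $\omega>0$ such that
\begin{equation}\label{Fcond}
\partial_\omega F+kF/\omega\ge1 .
\end{equation}
Since $\omega'\ge0$, the definition of $S$ and \eqref{Glow} give
\[
S+GF+s_2F'\ge\lambda_2\Xi,\qquad\Xi:=\frac{\eta c_1'}{\lambda_2}+\theta(\omega-\beta)+\frac{\theta-\theta_0}\ell F .
\]
In view of Lemma \ref{cone}(ii), we only have to choose $F$ so that $\Xi\ge0$.

\emph{Step 2: $L=\gamma-1$.} Here $k=\gamma-1$, $\ell=1$ and $\bt>\theta_*-1$. From \eqref{mpc}, \eqref{M1b} and $r_-\le\kappa$,
\[
\gamma c_1'\ge\Big(1-\frac1\theta\Big)(\kappa+\lambda_1-\gamma r_-)+\frac{\kappa-\gamma r_-}\theta\ge\gamma(\gamma-1)\kappa\Big(1-\frac{1+\eta}\theta\Big).
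\]
Thus $\eta c_1'/\lambda_2\ge\beta q$, where $q=(\bt-1)(1-(1+\eta)/\bt)$. By Lemma \ref{elementary}(ii), $q\ge0$. The function
\[
E(\theta)=1-\beta\theta^\eta+\beta q\theta^{\eta-1}
\]
is therefore convex and decreasing. Let $C=-E'(\theta_0)>0$ and $F=\eta\omega+C\omega^{1-\gamma}$. Then \eqref{Fcond} holds with equality, and
\[
\frac\Xi{\theta\omega}\ge E(\theta)+C(\theta-\theta_0)+\eta\,\frac{\theta-\theta_0}\theta\ge E(\theta_0)-\frac\eta\bt .
\]
Since $\theta_0-q=P(\bt)$, we have $E(\theta_0)=1-\beta(\bt+1)^{\eta-1}P(\bt)$. Lemma \ref{elementary}(ii) gives $\Xi\ge0$.

\emph{Step 3: $L=\lambda_1/\kappa<\gamma-1$.} By \eqref{M1b}, $\gamma(\gamma-1)\le1+L$. By \eqref{mpc} and \eqref{M1b}, $\gamma c_1'\ge\kappa(\gamma(\gamma-1)-L/\theta)$. Take $F=\ell(\beta+\eta\omega)$, which satisfies \eqref{Fcond} because $(1+k)\ell\eta=1$. Then
\[
\Xi\ge(\bt-1)\Big(\beta-\frac{\eta^2L}\theta\Big)-\beta\theta_0+(1+\eta)\theta^{1-\eta}-\eta\theta_0\theta^{-\eta}.
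\]
The right-hand side increases with $\theta$ and equals $\Pi(\bt)$ at $\theta=\bt$. Since $\bt>\theta_*-\ell$, Lemma \ref{elementary}(iii) gives $\Xi\ge0$.
\end{proof}

We now state the main result. From here on $\ux$ is any borrowing limit allowed by \eqref{standing}.

\begin{theorem}\label{main}
Assume \eqref{standing}, and suppose that one of \eqref{M1}, \eqref{M2}, \eqref{M3} holds at the rate $r$. Then, for all $r'\in(r,\rho)$ and all convex nondecreasing $f:[\ux,\infty)\to\R$,
\[
\langle m[r],f\rangle\le\langle m[r'],f\rangle .
\]
If $K[r]>\ux$, then $K[r]<K[r']$.
\end{theorem}
\begin{proof}
Suppose first that $\ux=0$. Each of the three conditions, if true at $r$, remains true on $[r,\rho)$. This is clear for \eqref{M2} and \eqref{M3}. The right-hand side of \eqref{M1} equals $(\gamma^2-\gamma-1)\rho+(\gamma^2-1)|r|$ for $r\le0$. For $r\ge0$ it is either nonpositive or decreasing.

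The function $r\mapsto\langle m[r],f\rangle$ is continuous by Proposition \ref{known} and \eqref{xbar}. It is thus enough to show that its lower right Dini derivative is nonnegative at each rate where one of the conditions holds. If $\bx=0$, the function takes its least possible value $f(0)$, and there is nothing to prove.

Let $\bx>0$. Proposition \ref{tails} and Lemma \ref{cone}(i) give $\psi_2w\zeta\in\cP$. By Theorem \ref{income},
\[
\int_x^\bx\psi_2\sigma_2g_2\,dz\ge\int_x^\bx\psi_2w\zeta\,c_2g_2\,dz\ge0\qquad\text{for all }x\in I .
\]
Since $\sigma_2$ is bounded below, we may let $x\downarrow0$. Proposition \ref{response} then shows that the Dini derivative is at least $\eta\int_I\psi_1xg_1\,dx\ge0$. For $f(x)=x$ this number is positive, which gives the strict inequality.

For $\ux<0$, we measure wealth from $\ux$ as in Remark \ref{shift} and pass from $r$ to $r'$ in two steps. First raise the rate, keeping the incomes equal to $y_j+r\ux$. The case just proved applies to this step. Then lower both incomes by $(r'-r)|\ux|$. By Proposition \ref{policy}(iii), this does not decrease the saving policies. Trajectories with the same initial state and income path are therefore ordered. Letting $t\to\infty$, we see that the second step does not decrease $\langle m,f\rangle$ for any continuous nondecreasing $f$.
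\end{proof}

\begin{remark}
The left-hand side of \eqref{M2} is at most $1+\kappa/\lambda_1+\kappa/\lambda_2$, and $\theta_*\ge e$. Hence \eqref{short} implies \eqref{M2} for every $\gamma>1$.
\end{remark}

\section{Equilibrium analysis}
\subsection{Uniqueness}
\begin{theorem}\label{unique}
Assume \eqref{standing}.
\begin{itemize}
\item[(i)] In either model, if an equilibrium rate satisfies one of \eqref{M1}--\eqref{M3}, there is no equilibrium with a higher rate. In particular, if \eqref{M1} or \eqref{M2} holds at $r_0<\rho$, there is at most one equilibrium in $[r_0,\rho)$.
\item[(ii)] If \eqref{M1} or \eqref{M2} holds at $r=-\delta$, the Aiyagari model has exactly one equilibrium.
\item[(iii)] Suppose that $y_2/y_1\le\gamma/(\gamma-1)$. If $\ux=0$, or if \eqref{M1} or \eqref{M2} holds at $r=0$, then each model has exactly one equilibrium.
\end{itemize}
\end{theorem}
\begin{proof}
At an equilibrium $K[r]>\ux$, since $B>\ux$ and $K_d>0$. Theorem \ref{main} gives $K[r']>K[r]$ for $r'>r$, while the right-hand sides of \eqref{Huggett} and \eqref{Aiyagari} are nonincreasing. This proves (i) and the uniqueness in (ii). In (iii), condition \eqref{M3} holds whenever $r\ux\ge0$. Every rate therefore satisfies one of the three conditions, and uniqueness follows from (i).

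Existence follows from the intermediate value theorem. Indeed, $K$ is continuous and $K_d(r)\to\infty$ as $r\downarrow-\delta$. By \eqref{xbar}, $K[r]\to\ux$ as $r\to-\infty$. For $r\ge0$, Proposition \ref{policy}(iii) shows that $K[r]-\ux$ is at least the supply without borrowing, which tends to infinity as $r\uparrow\rho$.
\end{proof}

\begin{remark}
In \eqref{Aiyagari} labor income does not depend on capital, as in \cite{CTZ}. Suppose instead that $\ux=0$ and that incomes are multiplied by the competitive wage. By homogeneity, market clearing becomes $K[r]=\alpha N/((1-\alpha)(r+\delta))$. The right-hand side is again decreasing and blows up at $-\delta$, so Theorem \ref{unique} holds for this closure too.
\end{remark}

\subsection{Sharpness}
That rare disasters can make supply decrease is the content of \cite[Theorem 1.10]{Hofer}. We need the dependence on $\lambda_1$ and $r$, so we compute the limit. Let $D(r)=\rho+\lambda_1+(\gamma-1)r$.

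\begin{lemma}\label{disaster}
Fix $\gamma,\rho,\lambda_1$ and $r<\rho$ with $D(r)>0$. Let $\ux=0$, $y_1=\nu^2$, $y_2=1$ and $\lambda_2=\nu^\gamma$. Then
\[
\lim_{\nu\downarrow0}\frac{K[r]}\nu=\mathcal K(r):=\frac{\gamma(\rho-r)^{-1/\gamma}}{D(r)} .
\]
\end{lemma}
\begin{proof}
If $\bx=0$, the plan $y_{J_t}$ is optimal from zero wealth. Lemma \ref{maximal} then forces $\lambda_2(y_1^{-\gamma}-1)\le\kappa$, which fails for small $\nu$. So $\bx>0$. The second equation in \eqref{Euler} can be written as
\begin{equation}\label{weq}
\Big(\kappa+\lambda_1-\frac{\lambda_1}\theta\Big)\frac{dw}{d\log c_1}=\gamma\Big(1-\frac{y_1}{c_1}\Big)-\Big(D-\frac{\lambda_1}\theta\Big)w .
\end{equation}
Here $\theta\ge\bt\to\infty$. Since $w$ is nondecreasing, $w\le\gamma/D+o(1)$ uniformly on $[0,\bx]$. We have $c_1(\bx)=\bt^{-\eta}(1+r\bx)$ and $\bx=w(\bx)c_1(\bx)$. With \eqref{xbar}, this gives $\bx=O(\nu)$ and $c_1(\bx)\sim\nu\kappa^{-\eta}$.

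On the part of $I$ where $c_1\ge\nu^{3/2}$, the range of $\log c_1$ has length tending to infinity. As $w$ is bounded, this part contains a point where $dw/d\log c_1=o(1)$. At that point $w=\gamma/D+o(1)$ by \eqref{weq}. Hence $w(\bx)\to\gamma/D$ and $\bx/\nu\to\mathcal K(r)$.

Finally, $m_1$ has mass $O(\lambda_2)$, and
\[
\eta\kappa\int(\bx-x)\,dm_2\le\int s_2\,dm_2=\int|s_1|\,dm_1=O(\nu\lambda_2).
\]
Therefore $K[r]=\bx+o(\nu)$.
\end{proof}

\begin{theorem}\label{sharp}
Fix $\gamma>1$, $\rho>0$, $\lambda_1>0$ and $r_0\le0$. The following are equivalent, where (ii)--(iv) are required for all values of the remaining parameters in \eqref{standing}.
\begin{itemize}
\item[(i)] $\lambda_1\ge(\gamma^2-\gamma-1)\rho+(\gamma^2-1)|r_0|$.
\item[(ii)] $K$ is nondecreasing on $[r_0,\rho)$.
\item[(iii)] The Huggett model has at most one equilibrium in $[r_0,\rho)$.
\item[(iv)] The Aiyagari model has at most one equilibrium in $[r_0,\rho)$.
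\end{itemize}
\end{theorem}
\begin{proof}
Condition (i) is \eqref{M1} at $r_0$. It implies (ii)--(iv) by Theorems \ref{main} and \ref{unique}.

Suppose that (i) fails, which means $D(r_0)<\gamma(\gamma-1)(\rho-r_0)$. There is then $r_1\in[r_0,\rho)$ with $0<D(r_1)<\gamma(\gamma-1)(\rho-r_1)$. We take $r_1=r_0$ if $D(r_0)>0$, and otherwise a rate slightly above the zero of $D$. We have
\[
\frac{\mathcal K'(r_1)}{\mathcal K(r_1)}=\frac1{\gamma(\rho-r_1)}-\frac{\gamma-1}{D(r_1)}<0,\qquad\lim_{r\uparrow\rho}\mathcal K(r)=\infty .
\]
By Lemma \ref{disaster}, there are rates $r_1<r_2<r_3<\rho$, a small $\nu$ and $B>0$ such that
\[
K[r_2]<B<\min\{K[r_1],K[r_3]\}.
\]
Thus (ii) and (iii) fail. For (iv), fix $\alpha$, take $\delta$ large and choose $A$ so that $K_d(r_2)=B$. As $\delta\to\infty$, $K_d\to B$ uniformly on $[r_1,r_3]$. For large $\delta$ there is therefore an equilibrium in each of $(r_1,r_2)$ and $(r_2,r_3)$.
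\end{proof}

Taking $r_0=0$ and letting $\lambda_1$ vary gives the following statement. Its ``only if'' part is due to H\"ofer \cite{Hofer}.

\begin{corollary}
Let $\gamma>1$. Asset supply is nondecreasing on $[0,\rho)$ in every two-state economy satisfying \eqref{standing} if and only if $\gamma\le(1+\sqrt5)/2$.
\end{corollary}

\subsection{Examples}
\noindent\textbf{Aiyagari model}\\
The stationary experiments in \cite{CTZ} use $\ux=-0.15$, $y_1=0.1$, $y_2=0.5$, $\lambda_1=\lambda_2=0.4$, $\alpha=0.35$, $\delta=0.1$ and $\gamma\in\{2,4\}$. We test \eqref{M2} at $r=-\delta$. Its left-hand side increases with $\rho$ and $\gamma$, and its right-hand side decreases with $\gamma$.

For $\rho=0.2$ and $\gamma=4$, the left-hand side is below $1.97$ and the right-hand side exceeds $2.16$. This economy thus has exactly one equilibrium for all $\rho\le0.2$ and $1<\gamma\le4$. For $\rho=0.05$ and $\gamma=50$, the left-hand side is below $1.714<e-1$. So the equilibrium is also unique for all $\rho\le0.05$ and $1<\gamma\le50$.

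\medskip
\noindent\textbf{Huggett model}\\
Let $\gamma=2$ and $\lambda_1\ge\rho$. For $\rho=0.05$ per year, this says that a low income spell lasts at most twenty years on average. There is then at most one equilibrium with $r\ge0$, whatever $y_1,y_2,\lambda_2,\ux$ and $B$ are. By Theorem \ref{sharp}, this fails for any longer mean duration. If in addition $y_2\le2y_1$, there is exactly one equilibrium in $(-\infty,\rho)$. In that case $K[r]-B$ changes sign only once, and bisection on the exact supply curve converges to the same rate from every valid initial bracket.

\end{document}
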